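# Fair Data Representation beyond the Gaussian Case: Hardness, Instability, and the Optimality of Affine Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least distorting way to make data independent of a sensitive attribute is to transport every group to the Wasserstein barycenter. For Gaussian groups the transport is affine, and Xu and Strohmer proposed applying these affine maps, the pseudo-barycenter, to all data. We determine how much better one can do. Call a distribution on $\mathbb R^d$ $\eta$-Gaussian if, in suitable affine coordinates, the Hessian of its negative log-density is everywhere within $\eta$ of the identity. For such groups the pseudo-barycenter gives the optimal loss up to $2\eta^2\operatorname{Var}(X)$. We prove three limits on improving it, where $c>0$ is a universal constant. (1) For four groups, error $c\eta^2\operatorname{Var}(X)$ is NP-hard to achieve. (2) For three groups and every $\eta>0$, the optimal loss has no polynomial-time approximation scheme unless P = NP. (3) There are three groups for which every fair representation with excess loss below $c\eta^2\operatorname{Var}(X)$ sends individuals at distance $O(1)$ to outputs at distance $\Omega(\sqrt d)$. Thus, up to a constant factor in the error, neither efficient algorithms nor stable representations improve on the Gaussian approximation.

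## 1 Introduction

Data for automated decisions are often prepared by one party and used by many others. The preparer can guarantee statistical parity for all of them by releasing a representation that has the same distribution in every sensitive group. Under squared error, the best such representation transports each group to the Wasserstein barycenter [10, 16, 20]. In one dimension this is quantile matching.

Xu and Strohmer [26] sought a version that works in high dimension and for many groups. Their *pseudo-barycenter* applies the affine maps that would be optimal if the groups were Gaussian. It is fast and it treats similar individuals similarly, but it equalizes only means and covariances. They recommend richer models of the transport maps when stricter parity is needed. This paper asks whether a richer model can approach the true optimum and keep either of the two advantages.

**Remark 1.1 (The most favorable non-Gaussian case).** We study groups that are strongly log-concave and uniformly close to Gaussians. Sampling, integration and optimization take polynomial time for such distributions [21], and the optimal map between two of them has a dimension-free Lipschitz bound [8]. Any obstruction found here is therefore due to the barycenter problem itself.

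### 1.1 Optimization Problems under Statistical Parity

Let the sensitive variable $Z$ take the values $z=1,\dots,k$ with probabilities $\lambda_z$. Let $X_z\sim\mu_z$ denote the data $X\in\mathbb R^d$ in group $z$, and put $S=\operatorname{Var}(X)=\mathbb E|X-\mathbb EX|^2$. A *representation* $R$ consists of Markov kernels $K_z$ that produce $R_z\in\mathbb R^d$ from $X_z$. Let $\nu_z$ be the law of $R_z$. As in [26], the loss and the Wasserstein disparity are given by
$$L(R)^2=\sum_z\lambda_z\,\mathbb E|X_z-R_z|^2,\qquad D(R)^2=\sum_{z,z'}\lambda_z\lambda_{z'}\,\mathcal W_2^2(\nu_z,\nu_{z'}).$$

**Problem 1 (Optimal fair representation).** Find $V^2=\min\{L(R)^2: D(R)=0\}$.

This is the barycenter problem. It is also the problem of optimal fair regression when the vector $X$ is the target.

**Definition 1.1 (Nearly Gaussian laws).** Let $0<\eta\le1/2$. A density $e^{-\Psi}$ is *$\eta$-standard* if $\|\nabla^2\Psi-I\|_{\rm op}\le\eta$ everywhere. A law is *$\eta$-Gaussian* if it is an invertible affine image of an $\eta$-standard law.

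We say that $R$ has *moment parity* if the $\nu_z$ have equal means and covariances.

**Problem 2 (Accurate fair representation).** Given $\eta$-Gaussian groups, find a *$c$-accurate* representation. This means that $L(R)^2\le V^2+c\eta^2S$ and that at least one of the following holds:

- (a) $D(R)\le c\eta^2\sqrt S$;
- (b) $R$ has moment parity and $D(R)\le c\eta\sqrt S$.

Exactly fair representations satisfy both (a) and (b). Condition (b) is the natural scale for methods which, like the pseudo-barycenter, match two moments exactly.

### 1.2 Challenges and Contributions

Three questions remain open after the earlier work.

1. The pseudo-barycenter gives a lower bound for $V$ [5, 15, 26]. One would like to know its error, and whether another efficient method has a smaller one.
2. Gaussian barycenters can be computed efficiently [4]. The known hardness results concern very different inputs. Altschuler and Boix-Adserà [3] treat a growing number of discrete measures at inverse-polynomial accuracy. Borgwardt and Patterson [7] impose a sparsity constraint. Taşkesen et al. [25] treat high-precision transport from a discrete product measure. None of these rules out an approximation scheme for a fixed number of log-concave groups.
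3. Individual fairness asks that the representation be Lipschitz [11, 27]. For two well-conditioned log-concave groups the optimal representation has this property, by Caffarelli's theorem. Convexity need not survive Wasserstein interpolation [23], so that argument does not extend to more groups. One might still hope for a Lipschitz representation that is nearly optimal.

We answer them as follows.

1. Theorem 3.1 shows that the pseudo-barycenter is $3$-accurate and determines $V^2$ within $2\eta^2S$, for all $d$ and $k$. A Lipschitz correction of it is exactly fair and $2$-accurate.
2. Theorem 5.1 shows that estimating $V^2$ within $c\eta^2S$ is NP-hard for four groups, for a universal $c>0$. Theorem 5.2 gives NP-hardness for three groups, with a constant depending on $\eta$. Corollary 5.1 extends both results to Problem 2.
3. Theorem 6.1 gives three groups, two of them exactly Gaussian, for which every $c$-accurate representation has Lipschitz constant $\Omega(\sqrt d)$. If it is polynomial, its degree is $\Omega(d)$. This result is unconditional and allows randomization.

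These are worst-case statements, and we have not optimized the constants. The condition numbers of our examples depend on $\eta$ but not on $d$.

### 1.3 From Quadratic Costs to Boolean Constraints

The barycenter problem can minimize any nonnegative quadratic form over couplings of the groups. Suppose the form ties two groups to a common vector $A$. Give the first group an extra coordinate with conditional mean close to $\theta f(A)$, and give the second an independent Gaussian coordinate. For small $\theta$, both groups remain nearly Gaussian. The cheapest coupling makes the difference of the extra coordinates close to $\theta f(A)$. Hence a nonlinear function becomes available to the quadratic cost.

Two pairs of groups can in this way encode Max-Cut. With three groups, we split a Boolean assignment into three pairwise independent shares, so that no group reveals it. We then test each constraint by passing a running sum modulo one around the groups. This uses the familiar ideas of additive secret sharing and of dithering [12].

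### 1.4 Setting and Notation

We write $|\cdot|$ for the Euclidean norm, or the Hamming weight over $\mathbb F_2$, and $\|\cdot\|$ for the $L^2$ norm. The standard normal density and distribution function are $\varphi$ and $\Phi$. The notation $O(\cdot)$ hides only numerical constants. A family of instances is *well-conditioned* if all covariance eigenvalues lie in a compact subinterval of $(0,\infty)$ that is independent of $d$.

Each hard instance is given by rational matrices and by explicit densities built from elementary functions and $\Phi$. These densities can be evaluated and sampled in polynomial time.

### 1.5 Paper Organization

Section 2 collects facts from optimal transport. Section 3 bounds the error of the pseudo-barycenter. Section 4 develops the tools for the lower bounds. Section 5 proves hardness and Section 6 proves instability. The appendices contain the remaining proofs.

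## 2 Preliminaries on Optimal Transport

### 2.1 General and Log-concave Distributions

For a coupling $\pi$ of the groups, let $\bar X=\sum_z\lambda_zX_z$. The multi-marginal form of Problem 1 is [1]
$$V^2=\min_\pi\sum_z\lambda_z\|X_z-\bar X\|^2. \tag{2.1}$$
For any further random vector $R_*$ on the same space,
$$\sum_z\lambda_z\|X_z-R_*\|^2=\sum_z\lambda_z\|X_z-\bar X\|^2+\|\bar X-R_*\|^2. \tag{2.2}$$
We have $V^2\le S$. Moving each group by at most $\delta$ in $\mathcal W_2$ changes $V$ by at most $\delta$.

**Theorem 2.1 (Caffarelli [8]; see also [9]).** *If $\nabla^2\Psi_0\preceq\beta I$ and $\nabla^2\Psi_1\succeq\alpha I\succ0$, then the Brenier map from $e^{-\Psi_0}$ to $e^{-\Psi_1}$ is $\sqrt{\beta/\alpha}$-Lipschitz.*

**Theorem 2.2 (Transport inequality [22, 24]).** *If $\mu=e^{-\Psi}$ and $\nabla^2\Psi\succeq\alpha I\succ0$, then $\mathcal W_2^2(\nu,\mu)\le\frac2\alpha\mathrm{KL}(\nu\,|\,\mu)$ for all $\nu$.*

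By the Cramér–Rao and Brascamp–Lieb inequalities, the covariance of an $\eta$-standard law lies between $\frac23I$ and $2I$.

### 2.2 Affine Transport

Let $b_z$ and $\Sigma_z\succ0$ be the mean and covariance of $X_z$, and let $\bar b=\sum_z\lambda_zb_z$. There is a unique $\bar\Sigma\succ0$ with $\bar\Sigma=\sum_z\lambda_z(\bar\Sigma^{1/2}\Sigma_z\bar\Sigma^{1/2})^{1/2}$ [1]. This equation implies that $\operatorname{tr}\bar\Sigma\le S$ and that the eigenvalues of $\bar\Sigma$ lie between the extreme eigenvalues of the $\Sigma_z$. The matrices
$$M_z=\bar\Sigma^{-1/2}(\bar\Sigma^{1/2}\Sigma_z\bar\Sigma^{1/2})^{1/2}\bar\Sigma^{-1/2}$$
satisfy $\sum_z\lambda_zM_z=I$ and $M_z\bar\Sigma M_z=\Sigma_z$.

**Definition 2.1 (Pseudo-barycenter [26]).** Put $X_z^\dagger=\bar b+M_z^{-1}(X_z-b_z)$ and $V_\dagger=L(X^\dagger)$.

Every $X_z^\dagger$ has mean $\bar b$ and covariance $\bar\Sigma$.

## 3 Accuracy of the Pseudo-barycenter

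We start from an exact form of the moment optimality in [15, 26].

**Lemma 3.1 (Excess loss under moment parity).** *If $R$ has moment parity, then*
$$L(R)^2=V_\dagger^2+\sum_z\lambda_z\|M_z^{1/2}(X_z^\dagger-R_z)\|^2.$$

*Proof.* Translate so that $\bar b=0$. For $x=b_z+M_zy$ and any $r$,
$$|x-r|^2-|x-y|^2=(y-r)^TM_z(y-r)+r^T(I-M_z)r-y^T(I-M_z)y-2b_z^T(r-y).$$
Substitute $y=X_z^\dagger$ and $r=R_z$, take expectations, and average over $z$. The last three terms vanish because both representations have moment parity. ∎

**Lemma 3.2 (Gaussian correction).** *If $X$ is $\eta$-Gaussian with covariance $\Sigma$, then there is a Gaussian vector $\hat X$ with the same mean and covariance such that $\operatorname{Cov}(X-\hat X)\preceq2\eta^2\Sigma$. It is a Lipschitz function of $X$, with a constant depending only on the condition number of $\Sigma$.*

*Proof.* See Appendix A.

**Theorem 3.1 (Error of the pseudo-barycenter).** *For any number of $\eta$-Gaussian groups in any dimension,*
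$$V_\dagger^2\le V^2\le V_\dagger^2+2\eta^2S,\qquad D(X^\dagger)\le3\eta\sqrt S.$$
*Moreover, some exactly fair representation with $L^2\le V_\dagger^2+2\eta^2S$ is given by Lipschitz maps whose constants depend only on the extreme eigenvalues of the $\Sigma_z$.*

*Proof.* Lemma 3.1 gives $V\ge V_\dagger$. Let $R_z$ be the Gaussian correction of $X_z^\dagger$. All $R_z$ have law $N(\bar b,\bar\Sigma)$, and Lemma 3.1 gives
$$L(R)^2-V_\dagger^2\le2\eta^2\sum_z\lambda_z\operatorname{tr}(M_z\bar\Sigma)\le2\eta^2S.$$
Also $\|X_z^\dagger-R_z\|^2\le2\eta^2S$ for each $z$, so $D(X^\dagger)\le2\sqrt2\,\eta\sqrt S$. ∎

The next lemma turns an accurate representation into a nearly optimal coupling.

**Lemma 3.3 (Rounding to exact parity).** *Consider $k\le4$ equally likely $\eta$-Gaussian groups, and let $R$ be $c$-accurate with $c\le1$. The pairs $(X_z,R_z)$ and a vector $R_*$ can be realized on one space so that $\frac1k\sum_z\|R_z-R_*\|^2\le D(R)^2$ and*
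$$V^2\le L_*^2:=\frac1k\sum_z\|X_z-R_*\|^2\le L(R)^2+11c\eta^2S\le V^2+12c\eta^2S.$$

*Proof.* By averaging, some $z_0$ satisfies $\frac1k\sum_z\mathcal W_2^2(\nu_z,\nu_{z_0})\le D^2$. Take $R_*\sim\nu_{z_0}$, couple each $R_z$ optimally to $R_*$, and draw $X_z$ from its conditional law given $R_z$. Then $V\le L_*$ by (2.1) and (2.2).

In case (a), the upper bound follows from $L_*\le L+D$ and $L^2\le\frac54S$. In case (b), Lemma 3.1 and $M_z\preceq4I$ give
$$\sqrt{L_*^2-V_\dagger^2}\le\sqrt{L^2-V_\dagger^2}+2D.$$
By Theorem 3.1, $L^2-V_\dagger^2\le3\eta^2S$. Squaring gives $L_*^2\le L^2+(4\sqrt3+4)c\eta^2S$. ∎

## 4 Nonlinear Costs from Nearly Gaussian Groups

### 4.1 Quadratic Energies

Let $k\in\{3,4\}$. Let $U_1,\dots,U_k$ be $\eta$-standard vectors in $\mathbb R^N$ with $\|U_z\|^2\le2N$. Let $P_z$ be $q\times N$ matrices with $\|P_z\|_{\rm op}\le C_0$, where $C_0\ge1$. The *energy* of a coupling $\pi$ of the $U_z$ is
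$$\mathcal E(\pi)=\Big\|\sum_zP_zU_z\Big\|^2.$$
Take $v_1=(1,1,1)$, $v_2=(1,-1,-1)$, $v_3=(-1,1,-1)$ and $v_4=(-1,-1,1)$. Put $d=3q+N$ and fix $0<\sigma\le1$. With $G_z\sim N(0,I_{3q})$ independent of $U_z$, define equally likely groups by
$$X_z^0=(v_z\otimes P_zU_z,\,0),\qquad X_z=X_z^0+\sigma(G_z,U_z). \tag{4.1}$$

**Lemma 4.1 (Energy as a barycenter cost).** *The $X_z$ are $\eta$-Gaussian, and their covariance eigenvalues are bounded above and below in terms of $C_0$ and $\sigma$. Put $E_0=\frac{3k-4}{k^2}\sum_z\|P_zU_z\|^2$. Every coupling satisfies*
$$\frac1k\sum_z\|X_z^0-\bar X^0\|^2=E_0+\frac{\mathcal E(\pi)}{k^2}. \tag{4.2}$$
*Moreover $S=O(C_0^2d)$, and*
$$V^2=E_0+\frac{\min\mathcal E}{k^2}+O(C_0\sigma d). \tag{4.3}$$

*Proof.* The vector $X_z$ is the image of the $\eta$-standard vector $(G_z,U_z)$ under a block triangular matrix with diagonal $\sigma I$. This gives the first assertion and the bound on $S$.

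Since $|v_z|^2=3$ and $\langle v_z,v_{z'}\rangle=-1$ for $z\ne z'$,
$$\Big|\sum_zv_z\otimes\xi_z\Big|^2=4\sum_z|\xi_z|^2-\Big|\sum_z\xi_z\Big|^2$$
for all vectors $\xi_z$. This gives (4.2). Finally, (4.3) follows from (2.1) and $\|X_z-X_z^0\|\le\sigma\sqrt{2d}$. ∎

From now on we describe a group by its vector $U_z$.

### 4.2 Masks

Let $f$ be a bounded function of the coordinates of one group, with $\|f\|\le2$. Fix $0<\epsilon\le1/2$ and $\theta>0$ with $\theta\sup|f|\le\epsilon^4$.

**Definition 4.1 (Mask).** A *mask* for $f$ consists of two new coordinates. The group holding $f$ receives $Y$, with conditional density
$$\varphi(y)\big(1+\theta f\,\epsilon^{-2}\sin(\epsilon^2y)\big).$$
A second group, the *partner*, receives a standard normal $Y'$ independent of its other coordinates. In a coupling of the groups, the *readout* and the *excess* of the mask are
$$\zeta=\frac{Y-Y'}{\theta},\qquad Q=\epsilon^{-2}\big(\|\zeta\|^2-\|f\|^2\big).$$

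Adding a mask leaves the law of the old coordinates unchanged. Different masks in one group are conditionally independent given the old coordinates.

**Lemma 4.2 (A mask computes its function).**

1. *In every coupling, and for every square-integrable function $f'$ of the partner's old coordinates,*
$$Q\ge\epsilon^{-2}\|\zeta-f\|^2-5\epsilon^2-\epsilon^{-6}\theta^{-2}\|f-f'\|^2.$$
2. *Every coupling of the old coordinates extends to the masks so that each has $Q\le4\epsilon^2$ and $\|\zeta-f\|\le3\epsilon^2$.*

*Proof.* The conditional mean of $Y$ is $\theta f e^{-\epsilon^4/2}$, and $\mathbb E[Y'f']=0$. Hence
$$\mathbb E[\zeta f]\ge(1-\epsilon^4/2)\|f\|^2-\|f-f'\|/\theta.$$
Insert this into $\|\zeta\|^2=\|\zeta-f\|^2+2\mathbb E[\zeta f]-\|f\|^2$ and use $2\epsilon^{-2}x\le\epsilon^2+\epsilon^{-6}x^2$. This proves part 1.

For part 2, draw $Y'$ independently of everything else. Obtain $Y$ from it by monotone transport, conditionally on the old coordinates. The conditional density of $Y$ relative to $\varphi$ is $1+u$, where $u$ is odd, $|u|\le\epsilon^2$ and $|u(y)|\le\theta|fy|$. The even part of $(1+u)\log(1+u)$ is
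$$\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)}\le\frac{u^2}2(1+u^2).$$
Theorem 2.2 therefore gives $\|\zeta\|^2\le(1+\epsilon^4)\|f\|^2$. In this coupling $\mathbb E[\zeta f]\ge(1-\epsilon^4/2)\|f\|^2$, so $\|\zeta-f\|^2\le2\epsilon^4\|f\|^2$. ∎

We record a consequence. Let $h$ and $\ell$ be random variables with $\|h\|,\|\ell\|\le1$ and $\|f-h\|\le\epsilon^2$. Since $\epsilon^{-2}\|u\|^2+\|u+w\|^2\ge\|w\|^2/(1+\epsilon^2)$, every coupling satisfies
$$Q+\|\zeta-\ell\|^2\ge\|h-\ell\|^2-O(\epsilon^2)-\epsilon^{-6}\theta^{-2}\|f-f'\|^2. \tag{4.4}$$
The extension in part 2 satisfies
$$Q+\|\zeta-\ell\|^2\le\|h-\ell\|^2+O(\epsilon^2). \tag{4.5}$$

### 4.3 Local Constructions

Each construction below starts from $m$ *sites* $e\subset\{1,\dots,n\}$. A site has at most 14 elements, and each index lies in between 1 and 14 sites. A group holds a bounded number of coordinates per index and per site. We write $A_e=(A_i)_{i\in e}$. Independent standard normal coordinates are added to equalize dimensions. The constructions share three properties.

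First, each density is a product of univariate $\eta/2$-standard densities and of at most two factors $1+\theta b$ per site. Here $b$ depends only on the coordinates of the site and is bounded together with two derivatives. The Hessian of $\sum_e\log(1+\theta b)$ has boundedly many nonzero entries per row, each at most a constant times $\theta$. So the law is $\eta$-standard once each amplitude satisfies $\theta\le c_b\eta$, where $c_b>0$ depends only on the bounds for $b$.

Second, the energy is a sum over sites of squares of linear forms with fixed rational coefficients. Hence $C_0$ is independent of $m$, and $S$, $d$ and $m$ are comparable.

Third, there are finitely many types of sites, and the law of a group's coordinates at a site depends only on the type. Thus $E_0$ and $\sum_e\|f_e\|^2$ can be computed, within any fixed multiple of $m$, by counting types. We call such quantities *known*.

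## 5 Computational Hardness of the Optimal Fair Representation

### 5.1 Four Groups: the Sharp Order

**Theorem 5.1 (Optimality of the pseudo-barycenter estimate).** *There is a universal $c>0$ such that, for every fixed $\eta\in(0,1/2]$, it is NP-hard to estimate $V^2$ within $c\eta^2S$ for four equally likely, well-conditioned, $\eta$-Gaussian groups. Two of the groups may be taken exactly Gaussian.*

*Proof.* There is $\gamma>0$ such that estimating the maximum cut $\mathrm{mc}$ of a graph with $m$ edges and maximum degree three within $\gamma m$ is NP-hard [2, 6]. Delete isolated vertices and take the edges as sites. For $e=\{i,j\}$, put
$$f_e(A)=\tanh(A_i/\epsilon^2)\tanh(A_j/\epsilon^2).$$
For standard normal $A$ we have $\|f_e\|=\rho$, where $\rho=\mathbb E\tanh^2(A_1/\epsilon^2)\ge1-\epsilon^2$.

Groups 1 to 4 hold standard normal vectors $A,A',B,B'\in\mathbb R^n$. Give each $f_e(A)$ a mask with partner 2 and readout $\zeta_e$. Give each $f_e(B)$ a mask with partner 4 and readout $\zeta'_e$. Choose an integer $\Lambda\ge\epsilon^{-3}\operatorname{Lip}(f_e)$, and let $\mathcal E=\theta^2\sum_eJ_e$, where
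$$J_e=\epsilon^{-2}\big(\|\zeta_e\|^2+\|\zeta_e'\|^2\big)+\|\zeta_e+\zeta_e'\|^2+\frac{\Lambda^2}{\theta^2}\big(\|A_e-A_e'\|^2+\|B_e-B_e'\|^2\big).$$
The matrices $P_z$ do not depend on $\theta$, so $C_0$ depends only on $\epsilon$.

Put $u=\zeta_e-f_e(A)$, $u'=\zeta_e'-f_e(B)$ and $w=f_e(A)+f_e(B)$. Apply Lemma 4.2(1) with $f'=f_e(A')$ and with $f'=f_e(B')$. Every coupling then satisfies
$$J_e-2\epsilon^{-2}\rho^2\ge\epsilon^{-2}\big(\|u\|^2+\|u'\|^2\big)+\|w+u+u'\|^2-10\epsilon^2\ge\frac{\|w\|^2}{1+2\epsilon^2}-10\epsilon^2.$$
Here $\|w\|^2=2\rho^2+2\mathbb E[t_it_j]$, with $t_i=\tanh(A_i/\epsilon^2)\tanh(B_i/\epsilon^2)\in[-1,1]$. A multilinear function on a cube attains its minimum at a vertex, so $\sum_{\{i,j\}}t_it_j\ge m-2\,\mathrm{mc}$.

Conversely, let $x\in\{\pm1\}^n$ be a maximum cut. Couple the groups by $A'=A$ and $B_i'=B_i=x_iA_i$, and extend by Lemma 4.2(2). Then $J_e\le2\epsilon^{-2}\rho^2+\|w\|^2+O(\epsilon^2)$ and $\mathbb E[t_it_j]=\rho^2x_ix_j$.

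The two bounds and (4.3) give
$$V^2=\text{known}-\frac{\theta^2}{4}\,\mathrm{mc}+O(\epsilon^2\theta^2m)+O(C_0\sigma d).$$
Fix a rational $\epsilon$ that is small in terms of $\gamma$. By Section 4.3, we can take a rational $\theta$ of order $\eta$. Then take $\sigma$ to be a small fixed multiple of $\theta^2$. Since $S=O(C_0^2m)$, an estimate of $V^2$ within $c\eta^2S$ determines $\mathrm{mc}$ within $\gamma m$, for a universal $c$. ∎

### 5.2 Three Groups

**Theorem 5.2 (Hardness for three log-concave groups).** *For every $\eta\in(0,1/2]$ there is $c_\eta>0$ such that it is NP-hard to estimate $V^2$ within $c_\eta S$ for three equally likely, well-conditioned, $\eta$-Gaussian groups. In particular, approximation within a factor $1+c_\eta$ is NP-hard.*

We use the following result of Håstad [17], in the bounded-occurrence form of Berman and Karpinski [6]. Consider systems of $m$ linear equations over $\mathbb F_2$, each in two or three variables, with each variable occurring three times. There is a universal $g\in(0,1)$ such that, for every sufficiently small $\epsilon_0>0$, it is NP-hard to distinguish between these cases:

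- some assignment violates at most $\epsilon_0m$ equations;
- every assignment violates at least $gm$ equations.

Take the equations as sites. We describe one site $e$, with right-hand side $j\in\{0,1\}$, and suppress its index.

Three vectors $A^1,A^2,A^3\in\mathbb R^n$ encode an assignment. Its $i$th bit is the parity of the number of negative values among $A_i^1,A_i^2,A_i^3$. With $p(A)=\frac12\#\{i\in e:A_i<0\}$,
$$p(A^1)+p(A^2)+p(A^3)+\frac j2\equiv\begin{cases}0&\text{if $e$ is satisfied,}\\ 1/2&\text{if $e$ is violated}\end{cases}\pmod 1. \tag{5.1}$$

Let $\{x\}\in[0,1)$ and $\operatorname{saw}(x)\in[-\frac12,\frac12)$ be the residues of $x$ modulo one. Put
$$\psi_*(A,v)=\operatorname{saw}\big(v+p(A)+j/2\big).$$
A *$\kappa$-smoothing* is a trigonometric polynomial $\psi$ in $(A_e,v)$ that has period one and mean zero in $v$, and satisfies $\|\psi-\psi_*\|\le\kappa$ for $A$ standard normal and $v$ uniform on $[0,1]$. One exists for each $\kappa>0$: truncate the Fourier series in $v$ and approximate its coefficients. Here and below we use that trigonometric polynomials with rational coefficients and frequencies in $2\pi\mathbb Q$ are dense in $L^2$ of any probability measure on Euclidean space.

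Fix $\kappa\le1$, a $\kappa$-smoothing $\psi$, and integers $\tau\ge s\ge\eta^{-1/2}$. Put $\chi(t)=\kappa^{-1}\sin(\kappa t)$. Define a *reference triple* $(a_1,a_2,a_3)$ from independent variables $r,a_2,a_3$ by
$$r\sim\mathrm{Unif}[-\tfrac12,\tfrac12],\quad a_2\sim N(0,\tau^2),\quad a_3\sim N(0,s^2),\quad a_1=r-a_2-a_3.$$
Write $t=(a_1+a_3)/\tau$. The groups are as follows, with indices taken modulo three.

- Group $z$ holds two independent standard normal vectors, labeled $A^z$ and $A^{z+1}$. Independently at each site, it holds a pair labeled $(a_z,a_{z+1})$ with the reference law.
- Group 2 also holds an independent standard normal $u_1$ at each site.
- Group 3 also holds, at each site, a coordinate $u_2$ with conditional density
$$\varphi(u)\Big(1+\tau^{-1}\chi(t)\,\psi\big(A^3,\Phi(u)+a_3\big)\Big). \tag{5.2}$$

Use the site coordinates $(a_2/\tau,(a_1+a_2)/s)$ in group 1, $(a_2/\tau,a_3/s,u_1)$ in group 2, and $(a_3/s,t,u_2)$ in group 3. The negative log-density of $(a_1+a_2)/s=(r-a_3)/s$ has second derivative $1-\operatorname{Var}(r\mid r-a_3)/s^2$. It is therefore $\eta/2$-standard, and the same holds for $t$. The bounds on the function multiplying $\tau^{-1}$ in (5.2) do not depend on $\tau$. So Section 4.3 applies for all large $\tau$.

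Each $A^z$ and each $a_z$ has two copies, held by different groups. In a coupling, let $\Delta$ be the total expected squared difference between the copies at the site. The encoded assignment is read from the copy of $A^z$ held by group $z$. Finally, define
$$h_1=\Phi^{-1}\big(\{a_1+p(A^1)\}\big),\qquad h_2=\Phi^{-1}\big(\{\Phi(u_1)+a_2+p(A^2)\}\big),$$
evaluated in groups 3 and 2 respectively. Each of $u_1,u_2,h_1,h_2$ is standard normal.

**Lemma 5.1 (Satisfied equations are cheap).** *For sufficiently large $\tau$, every assignment gives a coupling in which $\Delta=0$ and $u_1=h_1$ at all sites, and $\tau\|u_2-h_2\|\le12\kappa$ at all satisfied sites.*

**Lemma 5.2 (Violated equations are costly).** *There are universal $C_1,\kappa_0>0$ with the following property. For $\kappa\le\kappa_0$ and sufficiently large $\tau$, there is $w$, independent of the system, such that every coupling satisfies at every site*
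$$\mathbb P(e\text{ is violated})\le\frac g5+C_1\tau^2\|u_2-h_2\|^2+w\big(\|u_1-h_1\|^2+\Delta\big).$$

Both lemmas are proved in Appendix B. It remains to express their nonlinear terms as an energy.

*Proof of Theorem 5.2.* All weights below are taken to be squares of integers, including $C_1$. Fix a rational $\kappa\le\kappa_0$ with $144C_1\kappa^2\le g/10$. Then fix $s$, $\tau$ and $w$, and put $w_2=C_1\tau^2$.

For $i=1,2$, choose a trigonometric polynomial $f_i$ in the arguments of $h_i$, with $\|f_i-h_i\|\le\epsilon_i^2$. Give it a mask with parameters $\epsilon_i,\theta_i$ and with group 1 as partner. Put $I_i=Q_i+\|\zeta_i-u_i\|^2$.

From its own copies, group 1 can evaluate $f_1'=f_1(A^1,a_1)$ and then $f_2'=f_2(A^2,a_2,f_1')$, with $f_1'$ in place of $u_1$. These satisfy
$$\|f_1-f_1'\|^2\le\operatorname{Lip}(f_1)^2\Delta,$$
$$\|f_2-f_2'\|^2\le\operatorname{Lip}(f_2)^2\big(\Delta+3\|u_1-h_1\|^2+3\epsilon_1^4+3\operatorname{Lip}(f_1)^2\Delta\big).$$
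Insert these bounds into (4.4) and choose the parameters in the following order.

1. Choose $\epsilon_2$ so that the errors $O(w_2\epsilon_2^2)$ are at most $g/20$. Then choose $f_2$ and an admissible $\theta_2$.
2. Choose $w_1\ge w+3w_2\epsilon_2^{-6}\theta_2^{-2}\operatorname{Lip}(f_2)^2$.
3. Choose $\epsilon_1$ so that the errors $O(w_1\epsilon_1^2)$ are at most $g/20$. Then choose $f_1$ and an admissible $\theta_1$.
4. Choose $w_0$ larger than $w$ plus the sum of all coefficients of $\Delta$ that have been subtracted.

Here "admissible" means small enough for Sections 4.2 and 4.3. Put $J_e=w_2I_2+w_1I_1+w_0\Delta$. By (4.4) and Lemma 5.2, every coupling satisfies
$$J_e\ge w_2\|u_2-h_2\|^2+w\big(\|u_1-h_1\|^2+\Delta\big)-\frac g{10}\ge\mathbb P(e\text{ is violated})-\frac{3g}{10}.$$
If every assignment violates at least $gm$ equations, then $\sum_eJ_e\ge0.7gm$ for every coupling.

If some assignment violates at most $\ep_0m$ equations, take the coupling of Lemma 5.1 and extend it to the masks. At violated sites, $\|u_2-h_2\|\le2$. So (4.5) gives
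$$\sum_eJ_e\le\Big(\frac g{10}+\frac g{10}+4w_2\epsilon_0\Big)m\le0.3gm,$$
once $\epsilon_0$, which is chosen last, is small enough.

The sum $\sum_eJ_e$ equals an energy minus a known quantity. All parameters depend only on $\eta$. Equation (4.3), with a small fixed $\sigma$, completes the proof. ∎

### 5.3 Learning the Representation

Call a representation *efficient* if each pair $(X_z,R_z)$ can be sampled to inverse-polynomial precision in polynomial time.

**Corollary 5.1 (Hardness of Problem 2).** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $\eta$. No randomized polynomial-time algorithm outputs, with probability $2/3$, an efficient $c$-accurate representation for all the four-group instances above. Here $c>0$ is universal. The same holds for three groups with $c$ depending on $\eta$.*

*Proof.* See Appendix B.

**Remark 5.1 (The Pareto frontier).** The gluing argument in Lemma 3.3 shows that $V\le L+D$ for every representation. Thus $\min\{L^2:D\le\delta\}$ is within $2\delta\sqrt S$ of $V^2$. Both theorems therefore extend to a segment of the loss–disparity frontier whose relative length does not shrink with $d$.

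## 6 Instability of the Optimal Fair Representation

We now drop all computational restrictions. For two well-conditioned $\eta$-Gaussian groups, the optimal maps interpolate between the identity and a Brenier map. They have dimension-free Lipschitz constants by Theorem 2.1. With three groups this fails even for approximately optimal representations.

**Theorem 6.1 (Accuracy excludes individual fairness).** *There are universal $c,C>0$ with the following property. For every $\eta\in(0,1/2]$ and infinitely many $d$, there are three equally likely, well-conditioned, $\eta$-Gaussian groups in $\mathbb R^d$, with $\mu_2$ and $\mu_3$ Gaussian. There is also a jointly Gaussian pair $(X,X')$, with both marginals $\mu_3$, such that*
$$\mathbb E|X-X'|^2\le C,\qquad\text{while}\qquad\mathbb E\,\mathcal W_2^2\big(K_3(X),K_3(X')\big)\ge cd$$
*for every $c$-accurate representation. In particular, $K_3$ has Lipschitz constant $\Omega(\sqrt d)$. If $K_3$ is a polynomial map, its degree is $\Omega(d)$.*

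The proof forces the representation to invert a Boolean map that has no stable approximate inverse.

### 6.1 An Expanding Bijection

**Lemma 6.1 (Invertible expanders).** *There is $\alpha>0$ such that, for infinitely many $m$, some invertible $H\in\mathbb F_2^{m\times m}$ has at most 14 ones per row and column and satisfies $|Hv|\ge8|v|$ whenever $|v|\le\alpha m$.*

*Proof.* For some $\alpha>0$, there are arbitrarily large 13-regular bipartite graphs on $m+m$ vertices in which every left set $T$ with $|T|\le\alpha m$ has at least $11|T|$ neighbors [18, Section 4.6]. At least $22|T|-13|T|=9|T|$ of these have exactly one neighbor in $T$.

Take the biadjacency matrix and choose its diagonal entries successively so that every leading principal minor equals one. This changes each $|Hv|$ by at most $|v|$. ∎

Take the supports of the rows of $H$ as sites. Then $F_e(x)=\prod_{i\in e}x_i$ defines a bijection $F$ of $\{\pm1\}^m$. Given $\epsilon$, put $f_e(A)=\prod_{i\in e}\tanh(bA_i)$, with $b$ so large that $\|f_e(A)-F_e(\operatorname{sgn}A)\|\le\epsilon^2$.

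Groups 1, 2 and 3 hold standard normal vectors $A,A',B\in\mathbb R^m$. Give each $f_e(A)$ a mask with partner 2. For an integer $\Lambda\ge\epsilon^{-3}\max_e\operatorname{Lip}(f_e)$, use the energy
$$\mathcal E=\theta^2\sum_e\Big(\epsilon^{-2}\|\zeta_e\|^2+\|\zeta_e-B_e\|^2+\frac{\Lambda^2}{\theta^2}\|A_e-A_e'\|^2\Big).$$
Take $\theta/\eta$ and $\sigma/\eta^2$ to be sufficiently small constants depending only on $\epsilon$.

**Lemma 6.2 (Accurate representations invert $F$).** *There are $c(\epsilon)>0$ and a linear map $\Pi$ with $\|\Pi\|_{\rm op}\le3$ with the following property. For every $c(\epsilon)$-accurate representation, both counts*
$$\#\{e:F_e(\operatorname{sgn}\Pi R_3)\ne\operatorname{sgn}B_e\},\qquad\#\{i:|(\Pi R_3)_i|\le\epsilon\} \tag{6.1}$$
*have expectation $O(\epsilon m)$.*

*Proof.* The vector $(\frac12,\frac12,0)$ has inner products $1,0,0$ with $v_1,v_2,v_3$. Each $\Lambda A_i$ is a coordinate of $P_1U_1$. Hence some $\Pi$ of norm at most 3 satisfies $\Pi\bar X^0=A$ in every coupling.

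Take $\pi$ and $R_*$ from Lemma 3.3. Equations (2.2), (4.2) and (4.3) give
$$\tfrac19\big(\mathcal E(\pi)-\min\mathcal E\big)+\|\bar X^0-R_*\|^2\le12c\eta^2S+O(C_0\sigma d).$$
Also $\|R_3-R_*\|^2\le3c^2\eta^2S$. For small $c$ and $\sigma/\eta^2$, it follows that
$$\mathcal E(\pi)\le\min\mathcal E+\epsilon^2\theta^2m,\qquad\|\Pi R_3-A\|^2\le\epsilon^3m. \tag{6.2}$$

Since $F$ is a bijection, there is a coupling with $A'=A$ and $F(\operatorname{sgn}A)=\operatorname{sgn}B$. Comparing $\pi$ with it by (4.4) and (4.5) yields
$$\sum_e\Big(\|F_e(\operatorname{sgn}A)-B_e\|^2-\|\operatorname{sgn}B_e-B_e\|^2\Big)\le O(\epsilon^2m).$$
The left side is the expected sum of $4|B_e|$ over the sites where the signs disagree. Separating the sites with $|B_e|\le\epsilon$ shows that the expected number of disagreements is $O(\epsilon m)$.

By (6.2), the expected number of indices with $|A_i|\le2\epsilon$ or $|(\Pi R_3-A)_i|\ge\epsilon$ is at most $3\epsilon m$. At every other index, $(\Pi R_3)_i$ has the sign of $A_i$ and modulus above $\epsilon$. Each exceptional index affects at most 14 sites. ∎

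### 6.2 Absence of a Stable Inverse

The remaining argument follows the overlap gap method [13, 14]. The use of positive correlation along a reversible chain is due to Huang and Sellke [19].

*Proof of Theorem 6.1.* Let $\mathsf h$ be the binary entropy in natural units, and put $\delta=\min(\alpha,1/4)$. Choose $0<\beta\le\delta/4$ with
$$\mathsf h\big((\delta+\beta)/4\big)+\mathsf h(2\beta)<\mathsf h(\delta). \tag{6.3}$$
The vector $B$ is a linear function of $X_3$. Call the state $(X_3,R_3)$ *good* if both counts in (6.1) are at most $\beta m$. Fix $\epsilon$ so small that Lemma 6.2 makes a state good with probability at least $0.9$.

Let $T$ be a power of two, to be chosen below. Let $X,X'\sim\mu_3$ be jointly Gaussian with cross-covariance $\varrho\Sigma_3$, where $\varrho=\cos(\pi\delta)^{1/T}$. Given $(X,X')$, couple $R\sim K_3(X)$ and $R'\sim K_3(X')$ optimally. Use a measurable choice of couplings, symmetrized in the two arguments.

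The resulting symmetric law of two states defines a stationary reversible Markov chain. Since $X'$ is independent of $R$ given $X$, the inputs along this chain form a Gaussian autoregression with parameter $\varrho$.

Call a step *good* if both its states are good and $|\Pi R-\Pi R'|^2\le\epsilon^2\beta m$. Let $p_l$ be the probability that $l$ consecutive steps are good. Conditioning on the middle state and using reversibility and Jensen's inequality gives $p_{2l}\ge p_l^2$. Hence $p_T\ge p_1^T$.

We next bound $p_T$ from above. Let $y_l\in\mathbb F_2^m$ record where $\operatorname{sgn}B$ differs between times $0$ and $l$. Let $v_l$ record the same for $\operatorname{sgn}\Pi R$. The entries of $y_l$ are independent Bernoulli variables with mean $\arccos(\varrho^l)/\pi$. This mean is at most $\delta$ for $l\le T$ and equals $\delta$ for $l=T$.

Suppose that all $T$ steps are good and that $|y_l|\le2\delta m$ for all $l\le T$. Then
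$$|v_l-v_{l-1}|\le2\beta m,\qquad|Hv_l-y_l|\le2\beta m.$$
We claim that $|v_l|\le(\delta+\beta)m/4$ for all $l$. This holds for $v_0=0$. If it holds at time $l-1$, then $|v_l|\le\delta m\le\alpha m$. Lemma 6.1 then gives $|v_l|\le|Hv_l|/8\le(\delta+\beta)m/4$, as claimed.

Consequently $y_T$ belongs to the fixed set
$$\big\{Hv+u:\ |v|\le(\delta+\beta)m/4,\ |u|\le2\beta m\big\}.$$
By (6.3), this set has at most $e^{m(\mathsf h(\delta)-c_1)}$ elements for some $c_1>0$. Outside an exponentially unlikely event, $y_T$ takes a value whose probability is at most $e^{-m(\mathsf h(\delta)-c_1/2)}$. Each event $|y_l|>2\delta m$ is also exponentially unlikely. Thus, for a universal $c_2>0$ and large $m$,
$$p_T\le(T+2)e^{-c_2m}.$$

Choose $T$ between $c_2m/10$ and $c_2m/5$. Then $p_1\le3e^{-5}<0.1$. Both states of a step are good with probability at least $0.8$. So, with probability at least $0.7$,
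$$|R-R'|^2\ge\epsilon^2\beta m/9.$$
On the other hand, $1-\varrho=O(1/m)$, and so $\mathbb E|X-X'|^2=2(1-\varrho)\operatorname{tr}\Sigma_3$ is bounded by a universal constant. Since $m$ and $d$ are comparable, this proves both displayed bounds of the theorem.

If $K_3$ is a polynomial map of degree $r$, its Hermite expansion gives
$$\|K_3(X)-K_3(X')\|^2\le2(1-\varrho^r)\|R_3\|^2=O(r),$$
because the loss bound implies $\|R_3\|^2=O(d)$. Hence $r=\Omega(d)$. ∎

## Appendix A: Proof of Results in Section 3

### A.1 Proof of Lemma 3.2

Assume that $X$ is centered. Write $X=B(\mathcal T(G)-\mathbb E\mathcal T(G))$, where $B$ is invertible, $G$ is standard normal, and $\mathcal T$ is the Brenier map onto an $\eta$-standard law. Theorem 2.1, applied in both directions, gives
$$(1+\eta)^{-1/2}I\preceq\nabla\mathcal T\preceq(1-\eta)^{-1/2}I.$$
In particular, $\mathcal T-\mathrm{id}$ is $\eta$-Lipschitz.

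Decompose $\mathcal T(G)-\mathbb E\mathcal T(G)=JG+\xi$, where $J=\mathbb E\nabla\mathcal T(G)$ and $\xi$ collects the Hermite components of degree at least two. These are also the components of $\mathcal T-\mathrm{id}$ in those degrees. Hence
$$\operatorname{Cov}\xi\preceq\tfrac12\eta^2I\preceq\eta^2J^2.$$
Since $\Sigma=B(J^2+\operatorname{Cov}\xi)B^T$, we obtain $(1-\eta^2)\Sigma\preceq BJ^2B^T\preceq\Sigma$.

Take the polar decomposition $\Sigma^{-1/2}BJ=\Gamma O$, with $O$ orthogonal and $(1-\eta^2)I\preceq\Gamma\preceq I$. Put $\hat X=\Sigma^{1/2}OG$. Then
$$\operatorname{Cov}(X-\hat X)=2\Sigma^{1/2}(I-\Gamma)\Sigma^{1/2}\preceq2\eta^2\Sigma.$$
The Lipschitz assertion follows from the bound on $\mathcal T^{-1}$ and from $\Sigma\preceq2BB^T$. ∎

## Appendix B: Proof of Results in Section 5

### B.1 Proof of Lemma 5.1

Draw $A^1$ and $A^2$ independently. Give the entries of $A^3$ independent half-normal moduli, and choose their signs so that the three vectors encode the given assignment. The three vectors are then pairwise independent and standard normal.

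Independently draw a reference triple at each site. Make all copies equal and put $u_1=h_1$. Since $r$ is uniform modulo one, the coordinates $u_1$ are independent standard normals given all the $A^z$, $a_2$ and $a_3$. Thus groups 1 and 2 have their prescribed laws.

Define
$$u_2^*=\Phi^{-1}\big(\{r-a_3-p(A^3)-j/2\}\big).$$
By (5.1), $u_2^*=h_2$ at every satisfied site. Condition on the vectors $A^z$ and on all $a_3$ and $t$. The variables $r$ are then independent, with densities
$$q_t(r)\propto\exp\big(tr/\tau-r^2/(2\tau^2)\big),\qquad|r|\le\tfrac12.$$
So $u_2^*$ has conditional density $\varphi(u)\,q_t\big(\psi_*(A^3,\Phi(u)+a_3)\big)$.

Taylor's formula gives, uniformly in $r$,
$$q_t(r)=1+tr/\tau+O\big((1+t^2)e^{|t|/\tau}\tau^{-2}\big).$$
Moreover $|t-\chi(t)|\le\kappa t^2/2$, which implies $\|t\psi_*-\chi(t)\psi\|\le3\kappa$. Consider the conditional density of $u_2^*$ and the density (5.2), both taken relative to $\varphi$. For large $\tau$, their squared distance in $L^2(\varphi)$ has expectation at most $16\kappa^2/\tau^2$.

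For large $\tau$, the density (5.2) is at least $\varphi/2$, and its negative logarithm has second derivative at least $1/2$. Obtain $u_2$ by conditional monotone transport of $u_2^*$ onto (5.2). Group 3 now has its prescribed law. Theorem 2.2 and the inequality $\mathrm{KL}\le\chi^2$ give
$$\|u_2-u_2^*\|^2\le4\cdot2\cdot16\kappa^2/\tau^2\le(12\kappa/\tau)^2.\qquad∎$$

### B.2 Proof of Lemma 5.2

Only the coordinates of one site are involved.

*The exact case.* Suppose first that $\Delta=0$ and $u_1=h_1$. Put $\delta=\tau\|u_2-h_2\|$ and $r=a_1+a_2+a_3$. Each pair among the $a_i$ has its reference law, so $\mathbb Er^2=1/12$.

Let $\psi_0$ be a $\kappa_0$-smoothing, with Lipschitz constant $L_0$ in $v$. Define
$$W_*=\psi_*\big(A^3,\Phi(u_2)+a_3\big),\quad W=\psi_0\big(A^3,\Phi(u_2)+a_3\big),\quad W'=\psi_0\big(A^3,\Phi(h_2)+a_3\big).$$
Since $\mathbb E\chi(t)=0$, the variable $\Phi(u_2)$ is uniform and independent of $(A^3,a_3)$. Therefore
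$$\|W-W_*\|\le\kappa_0,\qquad\mathbb EW^2=\tfrac1{12}+O(\kappa_0).$$
Because $\psi_0$ has mean zero in $v$, formula (5.2) gives, for $\kappa\le\kappa_0$ and large $\tau$,
$$\mathbb E[(a_1+a_3)W]=\mathbb E[t\chi(t)]\,\langle\psi,\psi_0\rangle=\tfrac1{12}+O(\kappa_0).$$
In group 2, the variable $\Phi(h_2)$ is uniform given $(A^2,A^3,a_2,a_3)$. Hence $\mathbb E[a_2W']=0$, and
$$|\mathbb E[a_2W]|\le\tau\|W-W'\|\le L_0\delta.$$
Expanding $\|r-W\|^2$ and combining these estimates, we find
$$\|r-W_*\|^2\le O(\kappa_0)+4L_0\delta.$$

The definitions of $h_1$ and $h_2$ give
$$W_*-r\equiv\Phi(u_2)-\Phi(h_2)+p(A^1)+p(A^2)+p(A^3)+j/2\pmod1.$$
By (5.1), a violation forces $|W_*-r|+|u_2-h_2|\ge1/2$. Consequently
$$\mathbb P(e\text{ is violated})\le O(\kappa_0)+32L_0\delta+8\delta^2.$$
Fix $\kappa_0$ so that the first term is at most $g/20$. This also fixes $L_0$. By the arithmetic–geometric mean inequality, the right side is then at most $g/10+C_1\delta^2$ for a universal $C_1$.

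*The general case.* The couplings of the three site laws form a weakly compact set. Every expectation in the lemma is continuous on this set. To see this, note that each integrand is a finite sum of products of functions of single groups. Each product has either bounded factors or at most two square-integrable factors. Since the marginals are fixed, the factors can be approximated by bounded continuous functions, uniformly over all couplings.

If the asserted inequality failed for arbitrarily large $w$, a subsequential limit of the offending couplings would satisfy $\Delta=0$, $u_1=h_1$ and
$$\mathbb P(e\text{ is violated})\ge g/5+C_1\delta^2.$$
This contradicts the exact case. There are finitely many types of sites, so one $w$ serves for all. ∎

### B.3 Proof of Corollary 5.1

By Lemma 3.3, a $c$-accurate representation has $|L(R)^2-V^2|\le11c\eta^2S$. It remains to estimate $L(R)^2$ by sampling.

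In the coupling of that lemma, (2.2) gives $\|R_*-\bar X\|^2\le12c\eta^2S$. Hence $\|R_z-\bar X\|^2=O(c\eta^2S)$. Truncating the squared error at $d^2$ changes its mean by
$$\mathbb E\big(|X_z-R_z|^2-d^2\big)_+\le\frac{4\,\mathbb E|X_z-\bar X|^4}{d^2}+2\|R_z-\bar X\|^2.$$
The first term is bounded independently of $d$ in our instances, whereas $S$ grows linearly in $d$. Polynomially many samples therefore estimate $V^2$ within $O(c\eta^2S)$ with high probability. For small $c$, Theorems 5.1 and 5.2 would then give $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
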